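# A Short Proof of the Universality of Piecewise Affine Integral Sliding-Mode Parallel Control

Claude

*Autonomous unpublished manuscript*

## Summary

Zhang, Gao, Deng and Qiu showed that their piecewise affine integral sliding-mode controllers are universal in the following sense. If a continuously differentiable plant is globally exponentially stabilized by a continuously differentiable law $\dot u=g(x,u)$, then one of these controllers produces a semi-globally exponentially stable sliding motion from the initial time. This paper gives an elementary proof. The plant and the law are linearized at the nearest point of a grid containing the origin, and Gronwall's inequality shows that the norm of the closed-loop state is halved in a fixed time. The proof needs no approximation theorem, converse Lyapunov theorem or distinction between cells. The same construction proves their asymptotic version, which assumes a Lyapunov function with bounded gradient and a decay rate at least linear in the state norm. Their matrix inequality criterion is recovered by completing squares. Two examples illustrate the hypotheses.

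**Abbreviations:** PALM, piecewise affine linear model; ISMPC, integral sliding-mode parallel control; LMI, linear matrix inequality; GAS/GES, globally asymptotically/exponentially stabilizable.

## 1 Introduction

A PALM replaces a nonlinear plant by finitely many affine systems, one on each cell of a partition, and treats the remainder as an uncertainty. Integral sliding-mode control [1] handles uncertainty by means of a surface that contains the initial state, so that there is no reaching phase.

The ISMPC scheme of Zhang, Gao, Deng and Qiu [2] combines these ideas for plants that need not be affine in the input. Its closest predecessors use Takagi–Sugeno fuzzy models [3,4]. Theorems 1 and 2 of [2] show that the sliding surface is maintained and give an LMI test for the sliding motion. The universality result, Theorem 3, states that a suitable controller exists for every smooth GES plant. Theorem 4 is a variant for GAS plants under a growth condition.

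The proof of Theorem 3 in [2], the only one known to us, rests on a piecewise linear approximation theorem [5] and a converse Lyapunov theorem [6]. It tracks four error bounds and treats the central cell separately. It also perturbs twice: from the stabilized system to its model, and from the model to the sliding motion.

The present proof is simpler in three respects:

(i) One inequality replaces the approximation theorem and the case distinction. If a grid contains the origin and $p$ is the grid point nearest to $z$, then $\|z-p\|\le\|z\|$. The Taylor remainder is therefore a small multiple of $\|z\|$ on every cell.

(ii) The sliding motion is compared directly with the stabilized system, so the stability of the model is never examined.

(iii) A Gronwall estimate on one time interval replaces the converse Lyapunov theorem. It gives an overshoot and a decay rate that are explicit and independent of the region.

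The tools are classical, and the contribution is the shorter route. Error bounds proportional to the state norm appear in [2–4] and in the theory of vanishing perturbations [6, Section 9.1]. Comparing trajectories on a finite interval and then iterating is a standard device, used for example in [7,8]. All four theorems of [2] are proved below, under the same numbers, and no result of [2] is assumed. The whole proof of Theorem 3 consists of Theorem 1 and Appendices A and B.

Section 2 describes the plant and its model. Section 3 treats the controller, the sliding motion and universality. Section 4 gives the examples, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, and $\|z\|_P^2=z^TPz$. The closed ball of radius $R>0$ about the origin is $\mathbb B_R$. A tuple of vectors denotes their stacked column, and $\star$ marks blocks determined by symmetry. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$. We put $R_1=[I_n,0]^T$ and $R_2=[0,I_m]^T$, both with $n+m$ rows.

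## 2 System Description and Preliminaries

Consider the plant
$$\dot x=f(x,u),\qquad z=(x,u)\in\Omega=X\times U\subset\mathbb R^n\times\mathbb R^m. \tag{1}$$

**Assumption 1.** The region $\Omega$ is compact and contains a ball $\mathbb B_R$. The function $f$ is $C^1$ near $\Omega$, and $f(0)=0$.

A PALM divides $\Omega$ into closed cells $\Omega_i=X_i\times U_i$, $i=0,\dots,l$, with disjoint interiors and $0\in\Omega_0$. On $\Omega_i$ it represents the plant as
$$\dot x=\hat f_i(z)+\Delta,\qquad \hat f_i(z)=\bar A_iz+C_i,\qquad C_0=0, \tag{2}$$
where
$$\Delta=a+c,\qquad \|a\|\le\varepsilon_i\|z\|,\qquad \|c\|\le\beta_i,\qquad \beta_0=0. \tag{3}$$
In the notation of [2], $\varepsilon_0=\varepsilon_{f_0}$ and $(\varepsilon_i,\beta_i)=(\varepsilon_f,\varepsilon_g)$ for $i\ge1$. There $a$ is written as $\Delta\bar A_iz$ with $\|\Delta\bar A_i\|\le\varepsilon_i$. This is equivalent, since one can take $\Delta\bar A_i=az^T/\|z\|^2$ for $z\ne0$.

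For Theorem 2 only, each cell with $i\ge1$ is enclosed in a possibly degenerate ellipsoid:
$$\|Q_iz+q_i\|\le1\qquad\text{for } z\in\Omega_i. \tag{4}$$

## 3 Integral Sliding-Mode Parallel Control

### 3.1 The Controller

Choose affine maps $\hat g_i(z)=\bar K_iz+D_i$ with $D_0=0$, and put $\hat F_i=(\hat f_i,\hat g_i)$. Choose also $\gamma>0$ and $\bar S=[S_x,S_u]$, where $S_u\in\mathbb R^{m\times m}$ is nonsingular. With $i$ the index of the current cell, the sliding variable and controller of [2] are
$$s(t)=\bar S\Big(z(t)-z(0)-\int_0^t\hat F_{i(\tau)}(z(\tau))\,d\tau\Big), \tag{5}$$
$$\dot u=\hat g_i(z)-k_iS_u^{-1}\operatorname{sgn}s,\qquad k_i=\gamma+\|S_x\|(\varepsilon_i\|z\|+\beta_i). \tag{6}$$
The initialization $u(0)=0$ of [2] is allowed but not required. On $\Omega_i$ the closed loop reads
$$\dot x=\hat f_i(z)+\Delta,\qquad \dot u=\hat g_i(z)-k_iS_u^{-1}\sigma,\qquad \dot s=S_x\Delta-k_i\sigma, \tag{7}$$
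where $\sigma=\operatorname{sgn}s$ componentwise.

These equations are discontinuous, so we use the usual convexification. A *solution* is an absolutely continuous pair $(z,s)$ with $s(0)=0$ whose derivative is almost everywhere a convex combination of velocities (7). The combination ranges over the cells containing $z(t)$, and $\operatorname{sgn}0$ may take any value in $[-1,1]$. This includes all Carathéodory and Filippov solutions.

For the plant (1) we have $\Delta=f(z)-\hat f_i(z)$. The set of allowed velocities is then nonempty, compact and convex, and is upper semicontinuous in $(z,s)$. The basic existence theorem for such inclusions [9, §7] gives a local solution from every initial point in $\operatorname{int}\Omega$. It also shows that a solution can be continued as long as it stays in a compact subset of $\operatorname{int}\Omega\times\mathbb R^m$.

**Theorem 1.** *As long as a solution stays in $\Omega$, it satisfies $s=0$, and $\dot z$ is almost everywhere a convex combination of the vectors*
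$$v_i=\hat F_i(z)+(R_1-R_2S_u^{-1}S_x)\Delta,\qquad z\in\Omega_i. \tag{8}$$

**Proof.** We use the standard reaching argument, as in [2]. Since $s^T\sigma\ge\|s\|$ and $k_i\ge\gamma+\|S_x\Delta\|$, every velocity (7) satisfies
$$s^T\dot s\le-\gamma\|s\|,\qquad \dot z-R_2S_u^{-1}\dot s=v_i.$$
Take convex combinations. By the first relation $\|s\|^2$ is nonincreasing, so $s\equiv0$. The second relation then gives the claim about $\dot z$. ∎

### 3.2 The Sliding Motion

This subsection is not needed for universality. Put $\bar C_i=(C_i,D_i)$ and
$$\Lambda_i=P(R_1\bar A_i+R_2\bar K_i)+(R_1\bar A_i+R_2\bar K_i)^TP.$$

**Theorem 2.** *Suppose that a matrix $P>0$ and positive scalars $\eta_0,\eta_{i1},\eta_{i2},\eta_{i3}$ satisfy*
$$\mathcal M_0=\begin{bmatrix}\Lambda_0+\eta_0\varepsilon_0^2I&PR_1&PR_2\\ \star&R_1^TPR_1-\eta_0I&0\\ \star&\star&-R_2^TPR_2\end{bmatrix}<0$$
*and, for $i\ge1$,*
$$\mathcal M_i=\begin{bmatrix}\Lambda_i+\eta_{i1}\varepsilon_i^2I-\eta_{i3}Q_i^TQ_i&PR_1&PR_1&P\bar C_i-\eta_{i3}Q_i^Tq_i&PR_2\\ \star&R_1^TPR_1-\eta_{i1}I&0&0&0\\ \star&\star&R_1^TPR_1-\eta_{i2}I&0&0\\ \star&\star&\star&\eta_{i2}\beta_i^2-\eta_{i3}(q_i^Tq_i-1)&0\\ \star&\star&\star&\star&-\frac12R_2^TPR_2\end{bmatrix}<0.$$
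*Take $\bar S=R_2^TP$. Then there is $\kappa>0$ such that $\frac{d}{dt}\|z\|_P^2\le-\kappa\|z\|^2$ almost everywhere along every solution in $\Omega$. In particular, the sliding motion is exponentially stable.*

**Proof.** Here $S_x=R_2^TPR_1$ and $S_u=R_2^TPR_2>0$. Let $w=S_u^{-1}\bar Sz$, so that $z^TPR_2=w^TS_u$. Then
$$2z^TPv_i=2z^TP\hat F_i(z)+2z^TPR_1(a+c)-2w^TS_x(a+c),$$
$$\|R_1a+R_2w\|_P^2=\|R_1a\|_P^2+2w^TS_xa+w^TS_uw,$$
and the second identity also holds with $c$ in place of $a$.

For $i\ge1$ take $\xi=(z,a,c,1,2w)$. The last block row and column of $\mathcal M_i$ contribute $2w^TS_uw$ to $\xi^T\mathcal M_i\xi$, and so
$$\begin{aligned}\xi^T\mathcal M_i\xi={}&2z^TPv_i+\|R_1a+R_2w\|_P^2+\|R_1c+R_2w\|_P^2\\&+\eta_{i1}(\varepsilon_i^2\|z\|^2-\|a\|^2)+\eta_{i2}(\beta_i^2-\|c\|^2)+\eta_{i3}(1-\|Q_iz+q_i\|^2).\end{aligned}$$
For $i=0$ we have $c=0$, and $\xi=(z,a,w)$ gives
$$\xi^T\mathcal M_0\xi=2z^TPv_0+\|R_1a+R_2w\|_P^2+\eta_0(\varepsilon_0^2\|z\|^2-\|a\|^2).$$
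By (3) and (4), every term after the first on each right side is nonnegative. Choose $\kappa>0$ with $\mathcal M_i\le-\kappa I$ for all $i$. Then $2z^TPv_i\le-\kappa\|z\|^2$, and Theorem 1 completes the proof. ∎

**Corollary 1.** *Under these LMIs, every solution of (1) and (6) that starts in an ellipsoid $\{\|z\|_P\le r\}\subset\operatorname{int}\Omega$ stays there, has $s\equiv0$, and converges to the origin exponentially.*

**Proof.** By Theorem 2 the ellipsoid is invariant, so Theorems 1 and 2 apply for all time. ∎

**Remark 1.** The identities for $\xi^T\mathcal M_i\xi$ condense the cross-term bounds, S-procedure and Schur complement used in [2]. Neither theorem uses the boundedness of $\Omega$. For an uncertain model (2) whose cells cover the whole space, the stability is therefore global.

### 3.3 Universality Discussion

Following [2], call the plant GAS or GES if, for some law $\dot u=g(x,u)$, the origin of
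$$\dot y=F(y),\qquad F=(f,g), \tag{9}$$
is globally asymptotically or exponentially stable, respectively. Here $F$ is $C^1$ on $\mathbb R^{n+m}$. This smoothness is implicit in [2], where an approximation theorem for smooth functions and a converse Lyapunov theorem for $C^1$ fields are applied to $F$.

In the next two theorems, the region $\Omega\supset\mathbb B_R$, the gain $\gamma>0$ and the matrix $\bar S$ with nonsingular $S_u$ may be prescribed in advance.

**Theorem 3.** *Let the plant be GES, with $F\in C^1$ and $\|y(t)\|\le Me^{-\lambda t}\|y(0)\|$ along (9), where $M\ge1$ and $\lambda>0$. Put $T=\lambda^{-1}\ln(4M)$. There are a PALM on $\Omega$ and a controller (6) such that every closed-loop solution with $\|z(0)\|\le R/(M+1)$ extends to all $t\ge0$ and satisfies*
$$s(t)=0,\qquad \|z(t)\|\le(M+1)\,2^{-\lfloor t/T\rfloor}\|z(0)\|. \tag{10}$$
*Since $R$ is arbitrary, the sliding motion is semi-globally exponentially stable from the initial time.*

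**Proof.** See Appendix B.

**Theorem 4.** *Let the plant be GAS, with $F\in C^1$. Suppose that a function $V$, differentiable away from the origin, satisfies $\alpha_1(\|z\|)\le V(z)\le\alpha_2(\|z\|)$ on $\Omega$ with $\alpha_1,\alpha_2\in\mathcal K_\infty$. Suppose also that, for some $h,\rho>0$,*
$$\|\nabla V(z)\|\le h,\qquad \nabla V(z)^TF(z)\le-\rho\|z\|\qquad\text{on }\Omega\setminus\{0\}. \tag{11}$$
*There are a PALM on $\Omega$ and a controller (6) such that every closed-loop solution starting in $\Omega$ with $\alpha_2(\|z(0)\|)<\alpha_1(R)$ extends to all $t\ge0$ and satisfies*
$$s(t)=0,\qquad \alpha_1(\|z(t)\|)\le e^{-\rho t/(2h)}\alpha_2(\|z(0)\|). \tag{12}$$
*Thus the sliding motion is asymptotically stable. If the hypotheses hold on every region, with only $h$ and $\rho$ depending on the region, then any bounded set of initial states can be covered.*

**Proof.** See Appendix C.

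**Remark 2.** The hypotheses of [2] include $\|\nabla V\|\le h$, $\nabla V^TF\le-\alpha_3(\|z\|)$ and $\alpha_3(\|z\|)\ge\rho\|z\|+\alpha_4(\|z\|)$ with $\alpha_4\ge0$. These imply (11). The last condition is printed there with an infimum over $\Omega$ on the left. That infimum is zero, so we read the condition pointwise, as the proof in [2] does.

It is also necessary to let $V$ be nonsmooth at the origin. If $V$ were $C^1$ there, then $\nabla V(0)=0$ would give $\nabla V^TF=o(\|z\|)$, contradicting (11).

**Remark 3.** As in [2], Theorems 3 and 4 assert that a controller exists. They do not assert that the LMIs of Theorem 2 are feasible.

## 4 Illustrative Examples

### 4.1 A Non-Affine Plant

Let $f=x+u+u^3$. With $\zeta=u+2x$ and $\psi=1+u^2-2xu+4x^2$, the law $g=-2f-\zeta-x\psi$ gives
$$\dot x=-x-8x^3+\zeta\psi,\qquad \dot\zeta=-\zeta-x\psi.$$
Hence $V=(x^2+\zeta^2)^{1/2}$ satisfies $\dot V\le-V$. The linear map $(x,u)\mapsto(x,\zeta)$ has singular values $\sqrt2\pm1$. So Theorem 3 applies with $M=3+2\sqrt2$ and $\lambda=1$, and Theorem 4 applies with $h=\sqrt2+1$ and $\rho=\sqrt2-1$.

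### 4.2 Asymptotic Stabilizability Alone Is Not Enough

Let $f=xu$ and $g=-u-x^2$. Along (9) we have $\frac{d}{dt}(x^2+u^2)=-2u^2$, and $u\equiv0$ forces $x=0$. By LaSalle's principle [6], the plant is GAS.

Take any controller (6) for which the origin belongs only to $\Omega_0$. By Theorem 1, the motion near the origin has the form
$$\dot x=xu,\qquad \dot u=b_1x+b_2u+b_3xu.$$
Start from $u(0)=0$ and an arbitrarily small $x(0)\ne0$ with $b_1x(0)\ge0$. While these equations hold, $x$ keeps its sign, so $\dot u\ge(b_2+b_3x)u$. It follows that $u\ge0$ and that $|x|$ is nondecreasing. The origin is therefore not asymptotically stable, and condition (11) cannot simply be deleted.

## 5 Conclusions

The universality of ISMPC for $C^1$ GES plants follows from the mean value inequality and Gronwall's inequality. It suffices to linearize the plant and its stabilizing law on a fine uniform grid containing the origin, and any surface matrix with nonsingular $S_u$ may be used. The same construction works for GAS plants that satisfy (11).

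## Appendix A: The Grid Construction

**Lemma 1.** *Let $F=(f,g)$ be $C^1$ on $\mathbb R^{n+m}$ with $F(0)=0$, and fix $\Omega$, $\bar S$ and $\gamma$. For every $\delta>0$ there are a PALM and a controller (6) such that every closed-loop solution, while it stays in $\Omega$, satisfies $s=0$ and*
$$\|\dot z-F(z)\|\le\delta\|z\|\qquad\text{almost everywhere}. \tag{13}$$

**Proof.** Put $\varepsilon=\delta/\|S_u^{-1}\bar S\|$. Tile the space by closed cubes of side $d$ centered at the points of $d\,\mathbb Z^{n+m}$. Let $p_0=0,p_1,\dots,p_l$ be the centers of the cubes that meet $\Omega$, and let $\Omega_i$ be the intersections of these cubes with $\Omega$. Define
$$(\hat f_i,\hat g_i)(z)=\hat F_i(z)=F(p_i)+DF(p_i)(z-p_i).$$

The Jacobian $DF$ is uniformly continuous on bounded sets. For small $d$ we therefore have $\|DF-DF(p_i)\|\le\varepsilon$ throughout the $i$th cube, for every $i$. For $z\in\Omega_i$, the mean value inequality gives
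$$\|F(z)-\hat F_i(z)\|\le\varepsilon\|z-p_i\|\le\varepsilon\|z\|. \tag{14}$$
The last step holds because $p_i$ is a grid point nearest to $z$, and $0$ is also a grid point.

Since $F(0)=0$, we have $C_0=0$ and $D_0=0$. Thus the $\hat f_i$ form a PALM with $\varepsilon_i=\varepsilon$ and $\beta_i=0$, and the $\hat g_i$ define a controller (6).

Substitute $\Delta=f-\hat f_i$ in (8). The $x$-component of $v_i$ is $f$, and its $u$-component is $\hat g_i-S_u^{-1}S_x(f-\hat f_i)$. Hence
$$v_i-F(z)=-R_2S_u^{-1}\bar S\,\big(F(z)-\hat F_i(z)\big).$$
By (14), each $v_i$ lies in the ball of radius $\delta\|z\|$ about $F(z)$. This ball is convex, so Theorem 1 gives the result. ∎

## Appendix B: Proof of Theorem 3

Let $L$ be a Lipschitz constant of $F$ on a ball containing $\Omega$. Apply Lemma 1 with $\delta>0$ so small that
$$\delta MTe^{(L+\delta)T}\le\tfrac14.$$
Take a closed-loop solution with $r=\|z(0)\|\le R/(M+1)$, and let $y$ solve (9) with $y(0)=z(0)$. Then $\|y(t)\|\le Mr<R$ and $\|y(T)\|\le r/4$.

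While $t\le T$ and $z$ stays in $\mathbb B_R$, (13) gives
$$\|\dot z-\dot y\|\le L\|z-y\|+\delta\|z\|\le(L+\delta)\|z-y\|+\delta Mr.$$
By Gronwall's inequality,
$$\|z(t)-y(t)\|\le\delta MTe^{(L+\delta)T}r\le r/4. \tag{15}$$
Consequently $\|z(t)\|\le(M+\frac14)r<R$. The solution cannot reach the boundary of $\mathbb B_R$, so it continues to time $T$ with $s=0$, and
$$\|z(T)\|\le r/4+r/4=r/2.$$
Repeating the argument from the times $T,2T,\dots$ proves (10). ∎

**Remark 4.** The ball of initial states can be enlarged to include any compact set $K\subset\operatorname{int}\Omega$ that is forward invariant for (9), such as a Lyapunov sublevel set. Choose $0<\eta<\operatorname{dist}(K,\partial\Omega)$ with $2\eta\le R/(M+1)$. Choose $T'$ so that $\|y(T')\|\le\eta$ whenever $y(0)\in K$. After decreasing $\delta$, the first inequality of (15), with $T'$ in place of $T$, gives $\|z-y\|\le\eta$ on $[0,T']$. It also bounds $\|z\|$ there by a constant times $\|z(0)\|$. From time $T'$ onward, (10) applies.

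## Appendix C: Proof of Theorem 4

Apply Lemma 1 with $\delta=\rho/(2h)$. The function $V$ is continuous, and $V(0)=0$. The mean value theorem on segments, split at the origin if necessary, shows that $V$ is $h$-Lipschitz on $\mathbb B_R$. So while the solution stays in this ball, $V(z(t))$ is absolutely continuous and $V(z)\le h\|z\|$.

At almost every time with $z\ne0$, (11) and (13) give
$$\dot V\le-\rho\|z\|+h\delta\|z\|=-\delta h\|z\|\le-\delta V.$$
At positive times with $z=0$, the function $V(z(t))$ has a minimum, so its derivative vanishes if it exists. Thus $\dot V\le-\delta V$ almost everywhere, and
$$\alpha_1(\|z(t)\|)\le V(z(t))\le e^{-\delta t}\alpha_2(\|z(0)\|)<\alpha_1(R).$$
At $t=0$ these inequalities hold by hypothesis. The solution therefore starts inside $\mathbb B_R$ and never reaches its boundary. It continues for all time with $s=0$, and (12) follows. ∎
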